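# Sleeping Combinatorial Bandits with Dropping and Rotting Arms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sleeping combinatorial bandits in which pulling an arm wears it out. At each of $T$ time instants, an arbitrary subset of $k$ base arms is available, and the algorithm pulls an independent set of a matroid of rank at most $m$. An arm may *drop* out after an unknown number of pulls, and its mean may *rot* along an unknown non-increasing curve. We show that the largest attainable fraction of the best offline schedule is $1-1/e$, and we bound the regret relative to this fraction from both sides.

(i) If arms only drop, a parameter-free algorithm has instance-independent regret $O(k\log T)$, although the means are unknown and the feedback is noisy. This is optimal for $k^2\le T\le 2^k$.

(ii) If arms rot, the regret is $\tilde O(k^{1/3}(mT)^{2/3})$. Up to logarithmic factors, this is optimal for $T$ between $k/m$ and $(k/m)^4$. In particular, the $\tilde O(\sqrt{kT})$ rate, known for sleeping bandits and for rotting bandits separately, is impossible for their combination even at the optimal fraction.

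## 1 Introduction

A stochastic multi-armed bandit algorithm has to learn the qualities of its arms while collecting reward from them. In advertising and crowdsourcing, it selects several arms at once, and only some arms are available at a given time. Abhishek, Ghalme, Gujar and Narahari [AGGN21] model this as *sleeping combinatorial bandits*. They close by proposing to combine their model with rotting bandits [LCM17], so that the algorithm's own pulls can cause arms to drop out. Advertisers do exhaust budgets that the platform may not know, and workers tire.

This paper takes up that problem. Its main difficulty is that a pull spent now is missing later, possibly at a time when no other arm is awake. Comparing each decision with the best currently available super-arm ignores this cost, so we compare with the best schedule for the whole horizon. The problem then contains online bipartite matching, and the fraction $1-1/e$ cannot be exceeded. Deterministic algorithms, such as CS-UCB of [AGGN21] with an exact oracle, cannot even exceed $1/2$ [Udw21, Theorem 1].

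We show that $1-1/e$ is attainable with no knowledge of the means, lifetimes or decay curves. One might expect learning to add the usual $\sqrt T$ term. Instead it costs $\log T$ when arms drop abruptly and $T^{2/3}$ when they rot gradually. Both answers come from reducing the bandit problem to the problem of a single bidder who is learning its own value.

Section 2 gives the model and lists the results. Section 3 defines regret and the two algorithms. Sections 4 and 5 contain the upper and lower bounds, Section 6 discusses earlier work, and Section 7 concludes. Supporting lemmas are proved in Appendix B.

## 2 Model and Assumptions

Each base arm $i\in[k]$ has an unknown *lifetime* $\ell_i\in\{1,2,\dots,\infty\}$ and an unknown *curve* $\mu_i(\cdot)$. Its $n$-th pull produces an outcome $X_i(n)\in[0,1]$ with mean $\mu_i(n)$. All outcomes are independent. After its $\ell_i$-th pull the arm is dropped for good, and only then is the algorithm told so.

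At time $t$ the algorithm sees a possibly empty availability set $A_t\subseteq[k]$ and a matroid on $A_t$ of rank at most $m\le k$. It pulls an independent set $S_t$ of arms that have not dropped. It observes their outcomes (semi-bandit feedback) and earns their sum. Examples include pulling one arm, any $m$ arms, one arm per category, or a forest in a graph.

The sets and matroids are arbitrary. As in [AGGN21], they are fixed in advance but revealed one at a time. We consider two classes of arms.

**Property 1 (Dropping).** For each $i$ there is $v_i\in[0,1]$ with $\mu_i(n)=v_i$ for all $n\le\ell_i$.

**Property 2 (Rotting).** For each $i$, the curve $\mu_i(n)$ is non-increasing in $n$.

Property 2 includes Property 1. It also covers an unannounced drop, which is a curve that falls to zero.

We use additive rewards because the general monotone Lipschitz rewards of [AGGN21] admit no constant fraction once arms can drop (Appendix B.7).

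### Main Results of the Paper

Throughout, $\rho:=1-1/e$ and logarithms are natural. The $\alpha$-regret is the worst-case shortfall from $\alpha$ times the value of the best schedule.

- For dropping arms, the $\rho$-regret is at most $k(2\log T+7)$ (Theorem 1). The bound involves neither gaps nor the rank, and the algorithm does not need $T$.
- For rotting arms, the $(\rho-\varepsilon)$-regret is $\tilde O(k/\varepsilon^2)$ and the $\rho$-regret is $\tilde O(k^{1/3}(mT)^{2/3})$ (Theorem 2).
- No constant larger than $\rho$ is attainable for all $k$, and Theorem 1 is tight up to a constant factor for $k^2\le T\le2^k$ (Theorem 3).
- Both rates in Theorem 2 are tight up to logarithmic factors, in the ranges given in Theorem 4.

## 3 The Setting

Let $N_{i,t}$ be the number of pulls of arm $i$ before time $t$, and let $N_i:=N_{i,T+1}$. The event $\{N_i\ge n\}$ is independent of $X_i(n)$, so the expected reward is
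$$\mathrm{Rew}=\mathbb E\sum_i\sum_{n\le N_i}X_i(n)=\mathbb E\sum_i\sum_{n\le N_i}\mu_i(n).$$
A *schedule* is a sequence of independent sets $O_1,\dots,O_T$ that uses each arm $i$ some number $n_i\le \ell_i$ of times. Its value is $\sum_i\sum_{n\le n_i}\mu_i(n)$. Let $\mathrm{OPT}$ be the largest value. No policy earns more in expectation, even if it knows the instance. We define
$$\mathcal R^{\alpha}(T):=\sup\ \big[\alpha\cdot\mathrm{OPT}-\mathrm{Rew}\big],$$
where the supremum is over all instances of the class under discussion.

### Notational Setup

From now on, $(O_t)$ and $(n_i)$ describe an optimal schedule. We treat sleeping arms as loops, so the matroid at time $t$ has a rank function $r_t$ and a closure operator $\mathrm{span}_t$ on all of $[k]$.

Both algorithms give each arm a sequence of *bids* $Z_i(1)\ge Z_i(2)\ge\dots\ge0$, with $Z_i(n)=0$ for $n>\ell_i$. The bids of an arm depend only on its own outcomes and its own random seed. At time $t$, arm $i$ bids $Z_i(N_{i,t}+1)$.

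The **greedy rule** scans the arms with positive bids in decreasing order of bid, breaking ties by index. It adds an arm to $S_t$ whenever the set stays independent.

A *multiplier* is a random variable $\xi$ with density $1/(1-x)$ on $(0,\rho)$. This is the perturbation of [AGKM11]. Its use rests on the following known identity.

**Observation 1.** For all $u,p\ge0$,
$$p+\mathbb E\big[(u-\xi u)\,\mathbb 1\{\xi u>p\}\big]=\max\{p,\rho u\}\ge\rho u .$$

Indeed, for $u>0$ the factor $1-\xi$ cancels the density, and the expectation is $u(\rho-p/u)^+$.

### CS-Drop

Each arm does the following independently. We omit the subscript $i$.

1. Draw an integer $G\ge1$ with $\mathbb P(G=j)=\rho^j/j$. These probabilities sum to $-\log(1-\rho)=1$. Let $w$ be a sum of $G$ independent uniform variables on $[0,1]$.
2. Draw the points $\sigma_1<\sigma_2<\cdots$ of a Poisson process of rate one.
3. Round the $n$-th outcome to a bit $B(n)$ that equals one with probability $X(n)$.
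4. Until the arm drops, bid
$$Z(n)=\min\Big\{1,\ \rho\min_{j\le n}\frac{w+B(1)+\dots+B(j-1)}{\sigma_j}\Big\}.\tag{1}$$

### CS-Rot

The input is $\varepsilon\in(0,1]$. Put $\eta=\varepsilon/4$ and $\lambda=3\eta^{-1}\log(1/\eta)$. Split the pulls of each arm into consecutive blocks of lengths $d_b=\lceil(1+\eta)^{b-1}/\eta\rceil$, for $b\ge1$. Let $G_{i,b}$ be the sum of the outcomes of arm $i$ in block $b$.

Draw independent multipliers $\xi_1,\dots,\xi_k$. For $n\le\ell_i$ in block $b$, set
$$U_i(n)=\min\Big\{1,\ \min_{b'<b}\frac{G_{i,b'}+\lambda}{d_{b'}}\Big\},\qquad Z_i(n)=\xi_iU_i(n).$$
For $n>\ell_i$, set $U_i(n)=0$.

## 4 Regret Analysis of CS-Drop and CS-Rot

Both analyses use one deterministic lemma. It says that every pull of the optimal schedule has a price, and that the winning bids cover all these prices.

**Lemma 1.** Run the greedy rule with any non-increasing bids. There are numbers $p_i(n)\ge0$, for $n\le n_i$, such that:

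- (a) $p_i(n)$ does not depend on the bid sequence of arm $i$;
- (b) if $Z_i(n)>p_i(n)$, then $N_i\ge n$;
- (c) $\sum_i\sum_{n\le n_i}p_i(n)\le\sum_i\sum_{n\le N_i}Z_i(n)$.

In view of Observation 1, a dropping arm should bid $\xi v_i$. Replacing the unknown $v_i$ by an upper confidence bound would overbid by about $n^{-1/2}$ on the $n$-th pull. CS-Drop avoids this by using the noise in the outcomes to generate the multiplier.

**Theorem 1.** Under Property 1, CS-Drop satisfies, for every $T$,
$$\mathcal R^{\rho}(T)\le k\,(2\log T+7).$$

*Proof.* The following lemma states that the bids converge to an exact sample of the ideal bid, with expected error $O(1/n)$.

**Lemma 2.** For each arm there is a random variable $Z_i^\infty$, independent of the other arms' bid sequences, with the law of $\xi v_i$. For all $n\le\ell_i$,
$$Z_i(n)\ge Z_i^\infty\qquad\text{and}\qquad\mathbb E\big[Z_i(n)-Z_i^\infty\big]\le\frac2n+\Big(\frac{\sqrt e}2\Big)^n .$$

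**Putting everything together.** Write the mean of each pull as
$$v_i=Z_i(n)+(v_i-Z_i^\infty)-(Z_i(n)-Z_i^\infty).$$
Bound the sum of the first terms by Lemma 1(c). The second term is non-negative, and by Lemma 1(b) the $n$-th pull takes place whenever $Z_i^\infty>p_i(n)$. Hence
$$\sum_iN_iv_i\ \ge\ \sum_i\sum_{n\le n_i}\Big[p_i(n)+(v_i-Z_i^\infty)\mathbb 1\{Z_i^\infty>p_i(n)\}\Big]-\sum_i\sum_{n\le\min\{\ell_i,T\}}\big(Z_i(n)-Z_i^\infty\big).$$
By Lemma 1(a), $p_i(n)$ is independent of $Z_i^\infty$. Observation 1 shows that each bracket has expectation at least $\rho v_i$, so the first double sum has expectation at least $\rho\cdot\mathrm{OPT}$. By Lemma 2, the second has expectation at most $k(2(1+\log T)+5)$. ∎

A rotting arm cannot settle on one bid, because the bid has to follow the curve downwards.

**Theorem 2.** Under Property 2, CS-Rot satisfies, for every $T\ge2$,
$$\mathcal R^{\rho-\varepsilon}(T)\le\frac{160\,k\log(4/\varepsilon)\log T}{\varepsilon^2}.$$
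With $\varepsilon=\min\{1,(k\log^2T/(mT))^{1/3}\}$, it satisfies
$$\mathcal R^\rho(T)=O\big(k^{1/3}(mT\log T)^{2/3}\big).$$

*Proof.* We need two facts about the indices.

**Lemma 3.** Let $D=10\eta^{-2}\log(1/\eta)\log T$.

- (a) For all $n\le\ell_i$, $\ \mathbb E\,U_i(n)\ge(1-3\eta)\mu_i(n)$.
- (b) For all $N\le\min\{\ell_i,T\}$, surely $\sum_{n\le N}U_i(n)\le(1+2\eta)\sum_{n\le N}X_i(n)+D$.

**Putting everything together.** Condition on all outcome sequences. This fixes every $U_i(\cdot)$ and leaves the multipliers independent. Writing $U_i=Z_i+(1-\xi_i)U_i$ and applying Lemma 1, we get
$$\sum_i\sum_{n\le N_i}U_i(n)\ge\sum_i\sum_{n\le n_i}\Big[p_i(n)+(1-\xi_i)U_i(n)\,\mathbb 1\{\xi_iU_i(n)>p_i(n)\}\Big].$$
Since $p_i(n)$ does not depend on $\xi_i$, Observation 1 gives
$$\mathbb E\sum_i\sum_{n\le N_i}U_i(n)\ \ge\ \rho\ \mathbb E\sum_i\sum_{n\le n_i}U_i(n).\tag{2}$$
Lemma 3 turns this into $(1+2\eta)\mathrm{Rew}+kD\ge\rho(1-3\eta)\mathrm{OPT}$. Therefore
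$$\mathrm{Rew}\ge\rho(1-5\eta)\mathrm{OPT}-kD\ge(\rho-\varepsilon)\mathrm{OPT}-kD,$$
which is the first claim.

For the second claim, $\mathrm{OPT}\le mT$ gives $\mathcal R^\rho\le\min\{mT,\ \varepsilon mT+\mathcal R^{\rho-\varepsilon}\}$. Substitute the stated $\varepsilon$, for which $\log(4/\varepsilon)=O(\log T)$. ∎

**Remark 1 (no noise).** If outcomes equal their means, take $U_i(1)=1$ and $U_i(n)=\mu_i(n-1)$ for $2\le n\le \ell_i$. Then (2) gives $\rho$-regret at most $k$.

**Remark 2 (oracles).** Replace the matroids by arbitrary downward-closed families. Suppose an oracle returns a feasible set that is $\gamma$-approximately of maximum weight with probability at least $\beta$, as in [CWY13, AGGN21]. Give it the weights $U_i(N_{i,t}+1)$. Then the first bound of Theorem 2 holds with $\gamma\beta/(1+\gamma\beta)$ in place of $\rho$.

This follows from the usual greedy argument. Let $W$ be the left side of (2). Comparing $S_t$ with $O_t$ gives $W\ge\gamma\beta\,\mathbb E\sum_in_iU_i(N_i+1)$. Also,
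$$\sum_{n\le n_i}U_i(n)\le\sum_{n\le N_i}U_i(n)+n_iU_i(N_i+1).$$
Together these prove (2) with the new constant, and the rest of the proof is unchanged.

## 5 Lower Bounds

We first show that hardness for one bidder implies hardness for every bandit algorithm.

A *type* consists of a curve $\mu$, a finite lifetime $\ell$, and an *exit price* $\tau\in[0,1]$. Given the type, outcomes are independent Bernoulli variables with means $\mu(n)$.

A prior $\Pi$ on types is *$(L,K)$-regular* if it satisfies two conditions.

- It uses finitely many pairs $(\mu,\ell)$, all with $\ell\le L$.
- Given $(\mu,\ell)$, the law of $\tau$ consists of an atom at $0$ and a density $f$ on $(0,1]$. Its distribution function $F$ satisfies $f\le KF$.

A *bidding rule* is a sequence $1\ge Z(1)\ge Z(2)\ge\dots\ge0$ in which $Z(n)$ is a function of $X(1),\dots,X(n-1)$ and an independent random seed. Define
$$\Gamma(\Pi)=\sup_{Z}\ \mathbb E\sum_{n\le\ell}\Big[\tau-\rho\mu(n)+(\mu(n)-Z(n))\,\mathbb 1\{\tau\le Z(n)\}\Big].\tag{3}$$

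**Lemma 4.** Let $\Pi$ be $(L,K)$-regular and let $T\ge kL$. There is a random instance with $m=1$, whose $k$ arms are drawn from $\Pi$, on which $\mathrm{OPT}=\sum_i\sum_{n\le \ell_i}\mu_i(n)$ and every algorithm satisfies
$$\mathbb E\,\mathrm{Rew}\le\rho\,\mathbb E\,\mathrm{OPT}+k\,\Gamma(\Pi)+L(K+1+\log k).$$

To evaluate (3), define for a finite signed measure $\nu$ on exit prices
$$\Lambda_v(\nu,z)=\int\big[\tau-\rho v+(v-z)\mathbb 1\{\tau\le z\}\big]\,d\nu(\tau).$$
Let $\delta_0$ be the unit mass at zero. Let $\pi_v$ be the probability measure with
$$\pi_v[0,z]=\frac{v}{e(v-z)}\qquad(0\le z\le\rho v).$$
Its mean is $\rho v-v/e$, and $(v-z)\pi_v[0,z]\le v/e$ for all $z\ge0$. Hence
$$\Lambda_v(\pi_v,z)\le0,\qquad\Lambda_v(\delta_0,z)=v/e-z\qquad(z\ge0).\tag{4}$$
On its support, $\pi_v$ has $f/F=1/(v-z)\le e/v$.

**Theorem 3.** Under Property 1 and with $m=1$, the following hold for every algorithm.

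- (a) If $T\ge k$, some instance has $\mathrm{OPT}\ge T/2$ and $\mathrm{Rew}\le\big(\rho+\frac{4+\log k}k\big)\mathrm{OPT}$.
- (b) If $k\ge24$ and $T\ge2k$, then $\mathcal R^\rho(T)=\Omega\big(k\min\{k,\log(T/k)\}\big)$.

Part (a) is the classical barrier for online matching [KVV90, MSVV07]. To obtain it from Lemma 4, take $\mu\equiv1$, $\ell=\lfloor T/k\rfloor$ and $\tau\sim\pi_1$. Then $K=e$, and $\Gamma\le0$ by (4). Part (b) is proved in Appendix B.6.

The main lower bound concerns rotting arms.

**Theorem 4.** There are absolute constants $c,\varepsilon_0>0$ with the following property. Let $\kappa=\lfloor k/m\rfloor$, and suppose that
$$\frac{56+\log\kappa}{\kappa}\le\varepsilon\le\varepsilon_0\qquad\text{and}\qquad T\ge\kappa/\varepsilon^3 .$$
Then, under Property 2, every algorithm has
$$\mathcal R^{\rho-\varepsilon}(T)\ge\frac{c\,k}{\varepsilon^2\log(1/\varepsilon)} .$$
Consequently, whenever $\kappa/\varepsilon_0^3\le T\le\kappa^4/(56+\log\kappa)^3$, every algorithm has
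$$\mathcal R^{\rho}(T)\ge\frac{c\,k^{1/3}(mT)^{2/3}}{\log T}.$$
Both bounds hold for Bernoulli outcomes and one fixed partition matroid restricted to $A_t$.

*Proof.* The hard prior consists of a descending staircase, together with rare curves that leave it at some step and stay flat for a long time. On the staircase, the bidder has to lower its bid at every step. The steps are too short to be told apart from a flat continuation. The bidder therefore also lowers its bid on the flat curves, where doing so is costly. This gives the following lemma.

**Lemma 5.** Let $J\ge2$ be an integer, and let $h\le J^2/\log(22J)$ be a positive multiple of $8$. There is a $(201Jh,\,55)$-regular prior on non-increasing curves with $\Gamma\le-h/180$.

**Putting everything together.** Take $J=\lfloor10^{-6}/\varepsilon\rfloor$ and the largest admissible $h$. For small enough $\varepsilon_0$,
$$h=\Omega\Big(\frac1{\varepsilon^2\log(1/\varepsilon)}\Big),\qquad L:=201Jh\le\varepsilon^{-3}.$$
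Apply Lemma 4 with $\kappa$ arms. Since $\mathrm{OPT}\le\kappa L$,
$$\mathbb E\big[(\rho-\varepsilon)\mathrm{OPT}-\mathrm{Rew}\big]\ge\frac{\kappa h}{180}-\varepsilon\kappa L-L(56+\log\kappa)\ge\frac{\kappa h}{180}-2\varepsilon\kappa L\ge\frac{\kappa h}{360}.$$

Now run $m$ independent copies in parallel on disjoint groups of $\kappa$ arms, allowing one pull per group. Leftover arms always sleep. Within one group, the algorithm is a randomized algorithm with $m=1$, because the other groups can be absorbed into its seed. Both $\mathrm{OPT}$ and the reward add over groups. Some instance therefore has regret at least $m\kappa h/360\ge kh/720$.

For the second claim, take $\varepsilon=(\kappa/T)^{1/3}$ and use $\mathcal R^\rho\ge\mathcal R^{\rho-\varepsilon}$. ∎

For $m=1$, each ingredient of Theorem 4 is needed for the $T^{2/3}$ rate:

- Without sleeping, the regret is $\tilde O(\sqrt{kT})$ even at fraction one [SLC+19].
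- Without gradual decay, it is $O(k\log T)$ by Theorem 1.
- Without noise, it is at most $k$ by Remark 1.

## 6 Related Work

Sleeping bandits with stationary arms were analyzed in [KNS10], and combinatorial versions in [AGGN21, HHP26]. There a pull has no effect on future rewards, so regret can be measured one time instant at a time.

Rested rotting bandits without sleeping were studied in [HKR16, LCM17, SLC+19]. Levine et al. proved a bound of $\tilde O(k^{1/3}T^{2/3})$, and Seznec et al. improved it to $\tilde O(\sqrt{kT})$. Theorem 4 shows that the older rate is the correct one when arms sleep. Taking a minimum of optimistic estimates from past pulls, as CS-Rot does, follows [SMLV20].

Arms that expire appear in mortal bandits [CKRU08] and in ad allocation with known budgets. In the latter setting, Pandey and Olston [PO06] obtain half of the optimum minus an instance-dependent logarithmic term, and Slivkins [Sli13] competes with a greedy benchmark. Theorem 1 attains the optimal fraction with an instance-independent logarithmic term and unknown lifetimes, though our means do not depend on the query. Blocking bandits, in which a pulled arm sleeps temporarily, also lead to the fractions $1-1/e$ [PC21] and $\gamma\beta/(1+\gamma\beta)$ [APB+21].

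The closest work is on online matching with unknown capacities. Albers and Schubert [AS21], Udwani [Udw21] and Vazirani [Vaz22] show that one multiplier per resource gives the fraction $1-1/e$. In our terms, this is Property 1 with $m=1$ and *known* means. Known concave returns are treated in [DJ12], and matroid constraints with known valuations in [ZC20, HJP+24].

We borrow several ideas from this literature. The multiplier is from [AGKM11], and the split of reward into price and surplus is from [DJK13, EFFS21]. Observation 1 and the distribution $\pi_v$ are familiar from the analysis of first-price auctions (see [ST13]). The nested availability sets in Lemma 4 descend from [KVV90].

Lemma 1 extends the threshold argument to decreasing bids and changing matroids. To our knowledge, the exact sampling in Lemma 2, the reduction for learning algorithms in Lemma 4, and the prior in Lemma 5 are new.

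## 7 Conclusion and Future Work

When pulls wear out sleeping arms, the optimal fraction of the offline schedule is $1-1/e$, even if nothing about the arms is known. The cost of learning depends on how the arms wear out. It is logarithmic for abrupt dropping and of order $k^{1/3}(mT)^{2/3}$ for gradual rotting.

Two questions remain open. First, our bounds on the $\rho$-regret of rotting arms do not match when $T$ is much larger than $(k/m)^4$. That range depends on how far the optimal fraction for finite $k$ exceeds $\rho$. Second, for general feasible families we prove only the fraction in Remark 2, and we do not know the optimal one.

## Appendix A: Preliminaries

**Hoeffding's inequality.** A sum of $h$ independent variables, each lying in an interval of length $d$, exceeds its mean by $x$ with probability at most $\exp(-2x^2/(hd^2))$.

**Ballot theorem** [Tak67]. Let $P$ be a homogeneous Poisson process, and let $c,s>0$. Then
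$$\mathbb P\big(P(u)\le cu\ \text{ for all }u\le s\ \big|\ P(s)=j\big)=\Big(1-\frac j{cs}\Big)^+ .$$

## Appendix B: Omitted Proofs

### B.1 Proof of Lemma 1

For $z\ge0$, let $H_t(z)$ be the set of arms whose bid at time $t$ exceeds $z$. The greedy rule pulls an arm with a positive bid exactly when that arm is outside the span of the arms scanned before it. Hence
$$|S_t\cap H_t(z)|=r_t(H_t(z)).\tag{5}$$
Fix $i$, and use primes for the run with the same bid sequences in which arm $i$ is deleted.

*Monotonicity.* We show by induction on $t$ that $N_{j,t}\le N'_{j,t}$ for all $j\ne i$. Only an arm $j$ with $N_{j,t}=N'_{j,t}$ could break the inequality at time $t$. Such an arm has the same bid in both runs, while every other arm bids at least as much in the true run. So every arm scanned before $j$ in the primed run is also scanned before $j$ in the true run. If the true run pulls $j$, then the primed run does too. This proves the claim, and it follows that $H'_t(z)\subseteq H_t(z)$.

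*Prices.* For each $t$ with $i\in O_t$, let
$$q_{i,t}=\min\{z\ge0:\ i\notin\mathrm{span}_t(H'_t(z))\}.$$
The minimum exists because $i$ is not a loop, and $H_t'(z)$ is decreasing, right-continuous and eventually empty. Let $p_i(1)\le\dots\le p_i(n_i)$ be these numbers in increasing order. They depend only on the primed run, which proves (a).

*Proof of (b).* Put $z=p_i(n)$, and suppose that $Z_i(n)>z$ but $N_i<n$. Then $H_t(z)\supseteq H_t'(z)\cup\{i\}$ at every time. At $n$ or more times, $i\notin\mathrm{span}_t(H_t'(z))$. Thus
$$\sum_tr_t(H_t(z))\ge n+\sum_tr_t(H_t'(z)).$$
By (5), the two sums count the pulls made with a bid above $z$ in the two runs. By monotonicity, each arm $j\ne i$ contributes no more to the left sum than to the right one. Arm $i$ therefore contributes at least $n$ pulls, a contradiction.

*Proof of (c).* The set $\{i\in O_t:q_{i,t}>z\}$ is independent and lies in $\mathrm{span}_t(H_t(z))$. By (5), its size is at most $|S_t\cap H_t(z)|$. Integrating over $z\ge0$ shows that $\sum_{i\in O_t}q_{i,t}$ is at most the total bid of $S_t$. Sum over $t$. ∎

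### B.2 Proof of Lemma 2

Omit the subscript $i$. Extend $B(1),B(2),\dots$ beyond the lifetime to an infinite sequence of independent Bernoulli$(v)$ bits. By thinning, $P(s)=\sum_{j:\,\sigma_j\le s}B(j)$ is a Poisson process of rate $v$, independent of $w$. Put
$$R(s)=\frac{w+P(s)}s,\qquad M(s)=\inf_{0<u\le s}R(u),\qquad Z^\infty=\rho M(\infty).$$
The ratio $R$ decreases between the points $\sigma_j$ and jumps only upwards. So (1) reads $Z(n)=\min\{1,\rho M(\sigma_n)\}$. The law of large numbers gives $M(\infty)\le v$, and hence $Z(n)\ge Z^\infty$.

*The law of the limit.* The case $v=0$ is immediate. For $0<c<v$, let $\theta>0$ solve
$$\frac{1-e^{-\theta}}\theta=\frac cv .$$
The process $\exp(\theta(cs-P(s)))$ is a martingale that starts at one, has no upward jumps, and tends to zero. Optional stopping gives the classical ruin formula
$$\mathbb P\big(M(\infty)<c\mid w\big)=\mathbb P\Big(\sup_s\,(cs-P(s))>w\ \Big|\ w\Big)=e^{-\theta w}.$$
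A uniform variable on $[0,1]$ has Laplace transform $(1-e^{-\theta})/\theta=c/v$ at $\theta$. Averaging over $w$, we obtain
$$\mathbb P\big(M(\infty)<c\big)=\sum_{j\ge1}\frac{\rho^j}j\Big(\frac cv\Big)^j=-\log\Big(1-\frac{\rho c}v\Big).$$
So $Z^\infty/v$ has distribution function $-\log(1-x)$ on $(0,\rho)$. This is the law of $\xi$.

*The speed of convergence.* The function $M$ is continuous and piecewise smooth on $(0,\infty)$, with
$$M'(s)=-\frac{w+P(s)}{s^2}\,\mathbb 1\{R(s)=M(s)\}$$
almost everywhere. Condition on $w$ and $P(s)$, which fixes $R(s)$. The event $R(s)=M(s)$ says that
$$P(s)-P(u)\le R(s)(s-u)\qquad\text{for all }u\le s.$$
By the ballot theorem for the time-reversed process, its conditional probability is
$$1-\frac{P(s)}{sR(s)}=\frac w{w+P(s)}.$$
Hence $\mathbb E[-M'(s)]=\mathbb E[w]/s^2$. Integrating,
$$\mathbb E\big[M(s)-M(\infty)\big]=\frac{\mathbb E[w]}s,\qquad\text{where }\ \mathbb E[w]=\frac12\sum_{j\ge1}\rho^j=\frac{e-1}2<1 .$$
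Finally,
$$Z(n)-Z^\infty\le M(n/2)-M(\infty)+\mathbb 1\{\sigma_n<n/2\},$$
and $\mathbb P(\sigma_n<n/2)\le e^{n/2}\,\mathbb Ee^{-\sigma_n}=(\sqrt e/2)^n$. ∎

### B.3 Proof of Lemma 3

Omit the subscript $i$. Let $x_b=(1+\eta)^{b-1}/\eta$. Then $x_b\le d_b\le2x_b$ and $d_{b+1}\le(1+2\eta)d_b$.

(a) Put $v=\mu(n)$. Call a block $b$ that ends before pull $n$ *bad* if $G_b+\lambda<(1-\eta)d_bv$. This requires $d_bv>\lambda$. All means in the block are at least $v$, so
$$\mathbb Ee^{-\eta G_b}\le\exp\big(-(\eta-\eta^2/2)d_bv\big).$$
Markov's inequality, together with $e^{-\eta\lambda}=\eta^3$ and $e^{-x}\le1/x$, gives
$$\mathbb P(b\text{ is bad})\le\exp\big(-\eta\lambda-\eta^2d_bv/2\big)\le\frac{2\eta}{x_bv}.$$
Only blocks with $x_bv>\lambda/2$ can be bad. Over these blocks,
$$\sum_b\frac1{x_bv}\le\frac{2(1+\eta)}{\eta\lambda}\le1 .$$
So with probability at least $1-2\eta$ no block is bad, and in that case $U(n)\ge(1-\eta)v$. This proves (a).

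(b) The first block contributes at most $d_1\le2/\eta$. If block $b+1$ has started, then block $b$ is complete, and block $b+1$ contributes at most
$$d_{b+1}\,\frac{G_b+\lambda}{d_b}\le(1+2\eta)(G_b+\lambda).$$
A complete block $b$ has $(1+\eta)^b\le x_b\le T$, so there are at most $2\eta^{-1}\log T$ complete blocks. The terms that do not involve outcomes total at most
$$2/\eta+9\eta^{-2}\log(1/\eta)\log T\le D.\qquad∎$$

### B.4 Proof of Lemma 4

Draw $k$ independent types from $\Pi$. Sort the arms by decreasing exit price. Ties occur only at zero, almost surely, and we break them by independent uniform labels.

Each arm $j$ in turn *owns* a phase of $\ell_j$ time instants. During that phase, the available arms are $j$ and all arms after it in the order. After the last phase, no arm is available. Pulling each arm throughout its own phase exhausts all arms, which gives the stated value of $\mathrm{OPT}$.

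The *price* of a time instant is the exit price of its owner. The *surplus* of a pull is its mean minus the current price. The prices of all pulls total at most $\sum_i\ell_i\tau_i$. Call a pull of arm $i$ *early* if it happens before the phase of $i$, and *late* if it happens during that phase.

*Early pulls.* Fix $i$. Simulate the algorithm on the phases of the other $k-1$ arms, with arm $i$ always available and never dropping. Let $Z(n)$ be the price at the $n$-th pull of $i$ in the simulation, or zero if there is no such pull. Prices do not increase over time, so this is a bidding rule. Its seed consists of the algorithm's coins and the types, labels and outcomes of the other arms.

The true run agrees with the simulation until the phase of $i$ starts or $i$ drops. Let $n\le\ell_i$.

- If $Z(n)>0$, then almost surely the $n$-th pull happens early exactly when $\tau_i\le Z(n)$.
- If $Z(n)=0$, the pull can happen early only when $\tau_i=0$, and its surplus is then $\mu_i(n)\ge0$.

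The early surplus of arm $i$ is therefore at most $\sum_{n\le\ell_i}(\mu_i(n)-Z(n))\mathbb 1\{\tau_i\le Z(n)\}$. By (3), all prices and all early surpluses together have expectation at most $\rho\,\mathbb E\,\mathrm{OPT}+k\Gamma(\Pi)$.

*Late pulls.* Each has surplus at most one, so it suffices to count them. Let $z_s$ be the price in phase $s$, with $z_0=1$. Condition on all curves, lifetimes, outcome sequences and coins, and on the identities and exit prices of the first $s-1$ owners. Let $A$ be the set of the remaining $k-s+1$ arms.

If $A$ stayed available for the next $L$ time instants, the algorithm would pull each $j\in A$ a determined number $a_j$ of times, with $\sum_ja_j\le L$. If $j$ owns phase $s$, then this phase has at most $a_j$ late pulls.

If $z_{s-1}>0$, the remaining exit prices are independent, each conditioned to be at most $z_{s-1}$. The conditional probability that $j$ is the owner and has a positive exit price is
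$$\int_0^{z_{s-1}}\frac{f_j(z)}{F_j(z)}\prod_{l\in A}\frac{F_l(z)}{F_l(z_{s-1})}\,dz\ \le\ K\int_0^{z_{s-1}}\mathbb P(z_s\le z)\,dz\ =\ K\,\mathbb E[z_{s-1}-z_s].$$
If $z_{s-1}=0$, this probability is zero. In either case, the probability that $j$ is the owner and has exit price zero is at most $1/|A|$, because all remaining arms are then tied.

Phase $s$ thus has at most
$$L\Big(K\,\mathbb E[z_{s-1}-z_s]+\frac1{k-s+1}\Big)$$
late pulls in expectation. Summing over $s$ gives at most $L(K+1+\log k)$. ∎

### B.5 Proof of Lemma 5

*Step 1: the curves.* Let $Q=200J$ and $v_j=\frac12-\frac j{4J}$ for $0\le j\le J$. Define intervals of pull numbers by
$$I_j=(jh,(j+1)h],\qquad I_j^+=((j+1)h,(j+Q)h]\qquad(0\le j<J),$$
and $I_J=(Jh,Jh+h/8]$.

- The *staircase* has mean $v_j$ on $I_j$ for $j=0,\dots,J$, and then drops.
- For $0\le a<J$, *plateau $a$* follows the staircase on $I_0,\dots,I_a$, keeps the mean $v_a$ on $I_a^+$, and then drops.

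All lifetimes are at most $201Jh$. We write $\mathbb E_\star$ for expectation under the staircase and $\mathbb E_a$ for expectation under plateau $a$.

*Step 2: the exit prices.* We first build an unnormalized prior. The staircase gets the measure $\delta_0$ on exit prices. Plateau $a$ gets the measure $\phi_a$, defined for $a=J-1,\dots,0$ by
$$Q\phi_a+\sum_{b>a}\phi_b+\delta_0=5\pi_{v_a}-\tfrac18\mathbb 1\{a=0\}\,\delta_0 .\tag{6}$$
We claim that, as measures,
$$\pi_{v_a}\le Q\phi_a\le5\pi_{v_a}.\tag{7}$$
For $v\in[1/4,1/2]$, the measure $\pi_v$ has an atom $1/e$ at zero and a density in $[2/e,4e]$ on $(0,\rho v)$. Hence $\pi_{v_b}\le15\pi_{v_a}$ for $b>a$. If (7) holds for all $b>a$, then
$$0\le\sum_{b>a}\phi_b\le\frac{75J}{Q}\,\pi_{v_a}=\tfrac38\pi_{v_a}.$$
Also $\frac98\delta_0\le3.1\,\pi_{v_a}$. Substituting these bounds in (6) proves (7) for $a$.

By (7), each $\phi_a$ is a positive measure with $f/F\le5e/v_a<55$. The total mass is at most $1+5J/Q=1.025$. After normalization we therefore have a $(201Jh,55)$-regular prior.

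*Step 3: the payoff at one level.* Fix a bidding rule, and let $V$ be its payoff in (3) under the unnormalized prior. Given the curve, the exit price is independent of the bids. Group the pulls by their mean, so that $V=\sum_{j=0}^JV_j$.

For $j<J$, the curves that follow the staircase through $I_j$ carry the measure $\nu_j=\delta_0+\sum_{a\ge j}\phi_a$. They all induce the same law on the bids in $I_j$. Thus
$$V_j=\sum_{n\in I_j}\mathbb E_j\,\Lambda_{v_j}(\nu_j,Z(n))+\sum_{n'\in I_j^+}\mathbb E_j\,\Lambda_{v_j}(\phi_j,Z(n')).$$
We have $\nu_j[0,z]\ge1$, and the density of $\nu_j$ is at most $20eJ/Q=e/10$. The function
$$z\mapsto\Lambda_{v_j}(\nu_j,z)=\text{const}+(v_j-z)\,\nu_j[0,z]$$
is absolutely continuous on $[0,1]$, with derivative at most $-1+e/20<-3/4$.

Let $Y_j$ be the bid on the last pull of $I_j$, for $0\le j\le J$. For $j<J$, $n\in I_j$ and $n'\in I_j^+$, we have $Z(n)\ge Y_j\ge Z(n')$. Using the derivative bound, and then (6) and (4), we get
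$$\begin{aligned}
\Lambda_{v_j}(\nu_j,Z(n))+(Q-1)\Lambda_{v_j}(\phi_j,Z(n'))
&\le\Lambda_{v_j}\big(\nu_j+(Q-1)\phi_j,\,Z(n')\big)-\tfrac34\big(Y_j-Z(n')\big)\\
&\le\tfrac18\mathbb 1\{j=0\}\big(Y_0-v_0/e\big)-\tfrac34\big(Y_j-Z(n')\big).
\end{aligned}$$
The quantity $V_j$ is $h$ times the $\mathbb E_j$-expectation of the left side, averaged over $n$ and $n'$.

At least two thirds of the pulls $n'\in I_j^+$ come after $I_{j+1}$, and for these $Z(n')\le Y_{j+1}$. Put $D_j=Y_j-Y_{j+1}\in[0,1]$. Since $\mathbb E_0Y_0=\mathbb E_\star Y_0$,
$$V_j\le\frac h8\,\mathbb 1\{j=0\}\big(\mathbb E_\star Y_0-v_0/e\big)-\frac h2\,\mathbb E_jD_j\qquad(j<J).$$
Only the staircase reaches level $J$, so (4) gives $V_J\le\frac h8(v_J/e-\mathbb E_\star Y_J)$. Add these bounds, using $v_0-v_J=1/4$ and $Y_0-Y_J=\sum_{j<J}D_j$:
$$V\le\frac h8\Big[-\frac1{4e}+\sum_{j<J}\big(\mathbb E_\star D_j-4\,\mathbb E_jD_j\big)\Big].\tag{8}$$

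*Step 4: change of measure.* The variable $D_j$ depends only on the seed and the outcomes in $I_0,\dots,I_{j+1}$. On these pulls, the staircase and plateau $j$ differ only in $I_{j+1}$, where their means are $v_{j+1}$ and $v_j$.

Let $\mathcal L$ be the log-likelihood ratio of the staircase to plateau $j$ on these outcomes. It is a sum of at most $h$ independent terms. Since $v(1-v)\ge3/16$ on $[1/4,1/2]$, each term has range at most $4/(3J)$ and mean at most $1/(3J^2)$ under the staircase. So $\mathbb E_\star\mathcal L\le1/3<\log4-1$, and Hoeffding's inequality gives
$$\mathbb P_\star(\mathcal L>\log4)\le\exp\Big(-\frac{9J^2}{8h}\Big)\le\frac1{22J}.$$
Because $0\le D_j\le1$, it follows that $\mathbb E_\star D_j\le4\,\mathbb E_jD_j+1/(22J)$.

As $1/22<1/(8e)$, inequality (8) yields $V\le-h/(64e)$. Dividing by the total mass gives $\Gamma\le-h/180$. ∎

### B.6 Proof of Theorem 3(b)

Let $q=\lfloor k/24\rfloor$ and $E=\min\{\lfloor k/2\rfloor,\lfloor\log_2(T/k)\rfloor\}$. Choose distinct arms $i_1,\dots,i_E$ uniformly at random. Arm $i_s$ is Bernoulli with mean $2^{-s}$. All other arms have mean zero, and no arm drops.

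Epoch $s$ lasts $T_s=q2^s$ time instants, during which all arms except $i_1,\dots,i_{s-1}$ are available. The epochs fit within the horizon, and no arm is available afterwards. Then $\mathrm{OPT}=qE$.

Fix $s$ and condition on the other chosen arms. Arm $i_s$ is then uniform over at least $k/2$ candidates, and it is available for at most $2T_s$ time instants.

Consider the run, up to the end of epoch $s$, in which all candidates always return zero. This run does not depend on $i_s$, so it pulls $i_s$ at most $4T_s/k$ times in expectation. The true run departs from it only if one of these pulls returns one, which has probability at most $2^{-s}\cdot4T_s/k=4q/k$. Hence
$$\mathbb E\,N_{i_s}\le\frac{4T_s}k+2T_s\cdot\frac{4q}k\le\frac{T_s}2 .$$
The expected reward is at most $qE/2$, so $\mathcal R^\rho(T)\ge(\rho-\frac12)qE$. ∎

### B.7 Non-additive rewards admit no constant fraction

This is the standard obstruction to edge-weighted online matching. Let arm $1$ have mean one and lifetime $B$. For $j=2,\dots,k$, let the super-arm $\{1,j\}$ earn $2^{j-k}$ times the mean of arm $1$. All other super-arms earn zero. This reward is monotone and $1$-Lipschitz in the means.

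In instance $s\in\{2,\dots,k\}$, the sets $\{1,2\},\dots,\{1,s\}$ are available in turn for $B$ time instants each, and then all arms sleep. Here $\mathrm{OPT}=2^{s-k}B$.

Let $x_jB$ be the expected number of pulls of $\{1,j\}$. This number is the same in all instances $s\ge j$, and $\sum_jx_j\le1$. An $\alpha$-regret of $o(B)$ requires
$$\sum_{j\le s}2^{j-s}x_j\ge\alpha-o(1)\qquad\text{for every }s.$$
Summing over $s$ gives $\alpha\le2/(k-1)$. ∎
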